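# The Price of a Nudge: Online Omniprediction for Non-Separable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Hays, Immorlica, Perdomo, and Tankala use kernels to build efficient online omnipredictors with $O(\sqrt T)$ regret for *separable* losses, which multiply a function of the features by a function of the decision and the outcome. Kernels can be added at almost no cost. We ask whether separable losses can be added too.

They cannot. Consider recommending a link whenever its predicted probability exceeds a price $c(x)$, where $c$ is an unknown function of bounded norm in a reproducing kernel Hilbert space. The loss is a sum of two separable terms. Its minimax omniprediction regret is $\Theta(T^{3/4})$ when losses are averaged over the announced distribution of predictions, and $\Theta(T^{4/5})$ when they are evaluated at the realized predictions. For sums of any fixed number of separable losses, the worst-case rates are $\widetilde\Theta(T^{3/4})$ and $\widetilde\Theta(T^{5/6})$.

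Efficiency costs much more. For prices, we give a polynomial-time forecaster with regret $O(T/\log T)$. This is optimal up to a factor $\log\log T$ if the best known running time for learning parity with noise is optimal.

## 1 Introduction

A professional networking platform that nudges two people to connect pays for the nudge, in screen space and in the attention of its users. The price depends on the pair. The platform may subsidize ties between demographic groups, or charge more for pairs that already share many contacts. If a link is worth one unit and the price for a pair with features $x$ is $c(x)$, then recommending with probability $a$ incurs the loss

$$\ell_c(x,a,y)=a\,(c(x)-y),\tag{1}$$

where $y\in\{0,1\}$ indicates whether the link would form. Given a prediction $p$, the best response is to recommend when $p>c(x)$. Prices are a matter of policy and may be chosen after the prediction system is built. We would therefore like one stream of predictions that serves every reasonable price function. This is the goal of *omniprediction* [GKRSW22, GJRR24].

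Dwork et al. [DHIPT24] develop online omniprediction for link formation with losses that depend on features. Their Any Kernel algorithm obtains $O(\sqrt T)$ regret in polynomial time for separable losses $\nu(x)\lambda(a,y)$ whose factors lie in suitable reproducing kernel Hilbert spaces (RKHSs). They leave non-separable losses open [DHIPT24, §4.4].

The loss (1) is the sum of the separable losses $c(x)\cdot a$ and $-ay$. Since their indistinguishability guarantees are closed under addition, it is natural to ask:

> Does kernel omniprediction survive the addition of separable losses? If not, what does addition cost?

The difficulty lies in the best response. A positive weight $\nu(x)$ does not change the best decision, whereas a price moves the decision threshold from one pair to the next.

### 1.1 Our contributions and related work.

We determine the cost of addition. *Mean* regret averages each round's loss over the forecaster's announced distribution, as in the formal definition of [DHIPT24]. *Realized* regret uses the predictions actually drawn. All bounds below are independent of the dimension of the RKHS.

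| Losses | Mean regret | Realized regret |
|---|---|---|
| Price losses (1) | $\Theta(T^{3/4})$ | $\Theta(T^{4/5})$ |
| Sums of $r$ separable losses, worst case | $\widetilde\Theta(T^{3/4})$ for $r\ge2$ | $\widetilde\Theta(T^{5/6})$ for $r\ge4$ |

The upper bounds hold for every comparator class satisfying the kernel hypothesis outcome indistinguishability (OI) condition of [DHIPT24]. The lower bounds need only constant comparators, and they hold for the embeddedness kernel of that paper.

For price losses we also show that the Any Kernel algorithm has linear regret, whichever kernel it is given. Adding noise to its output reduces the regret to $O(T/\log T)$. Under a hardness assumption for noisy parity, no efficient forecaster does substantially better.

**Relation to the omniprediction literature.** For binary outcomes and losses that ignore the features, serving many decision makers is nearly free. Regret $O(\sqrt T)$ is possible against constant comparators [KLST23], and $\widetilde O(\sqrt{T\log|\mathcal H|})$ against a finite class $\mathcal H$ [OKK25]. A finite list of feature-dependent losses can be handled by enumerating the associated tests [DHIPT24, NRRX25]. Recent work treats mixable losses [LLR26], multiclass outcomes [HTY26], and reductions to online learning [FP26]. We know of no earlier lower bound beyond $\sqrt T$ that is caused by dependence on features.

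The closest work in spirit is by Tang, Wu, Wu, and Zhang [TWWZ25], who study batch decision calibration for losses in an RKHS over *outcomes*. They prove a dimension-dependent lower bound for auditing exact best responses, and obtain dimension-free algorithms for smoothed responses. Our lower bounds apply to forecasting itself. Our $T^{3/4}$ lower bound also holds for smoothed responses.

**Relation to earlier techniques.** We use the reduction from omniprediction to OI of [GHKRW23]. Adding noise to a smoothly calibrated prediction in order to serve discontinuous decision rules is due to [HWY25]; see also [GSTT26]. For feature-invariant losses that approach is suboptimal online, whereas here noise gives the optimal rate.

Our forecaster combines defensive forecasting with supermartingales [CKZV10], Gaussian PAC-Bayes bounds [LS02], and PAC-Bayesian chaining [AB07]. Up to logarithms, the $T^{3/4}$ upper bound could also be approached through sequential contraction [RST15]. The efficient algorithm uses the kernel of [SSS11]. The hardness proof builds on the correlation between majority and parity used in [KKMS08].

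**Paper organization.** Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats polynomial-time forecasters.

### 1.2 Overview of technical results.

**Statistical rates.** Our first result is already visible when the outcomes are fair coins.

**Theorem 1.1 (Informal).** *For price losses, the optimal mean regret is $\Theta(T^{3/4})$ and the optimal realized regret is $\Theta(T^{4/5})$.*

Suppose the predictions are spread over a window of width $\delta$ around $1/2$. A wide window causes mistakes at constant prices near $1/2$, costing $\delta T$. A narrow window makes decisions sensitive to the price. A price of bounded norm can then align the decisions with chance fluctuations on $\delta^{-2}$ kinds of pairs, costing $\sqrt T/\delta$. A price chosen after the predictions are drawn can also reverse the $(T/\delta)^{2/3}$ decisions closest to a threshold. Balancing the first cost against each of the others gives the two exponents.

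**Computational rates.** Our second result concerns efficient forecasters.

**Theorem 1.2 (Informal).** *For price losses, a polynomial-time forecaster achieves mean regret $O(T/\log T)$. None achieves $O(T^{0.99})$ unless parity with noise can be learned in polynomial time.*

When the window is narrow, there is a price for which the decision is a majority vote over a hidden set of attributes. This vote is correlated with the parity of those attributes. To protect that decision maker, the forecaster must learn something about the parity.

## 2 The Priced Link Prediction Problem

**Prediction protocol.** The horizon $T\ge2$ is known. In round $t$, Nature reveals $x_t\in\mathcal X$, such as a pair of nodes together with the current graph. The forecaster announces a distribution $\Delta_t$ on $[0,1]$. Nature chooses $y_t\in\{0,1\}$ knowing $\Delta_t$, and then $p_t\sim\Delta_t$ is drawn. We write $\mathbb E_t$ for expectation over this draw alone.

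**Losses.** Fix a kernel $k$ on $\mathcal X$ with $k(x,x)\le1$ and RKHS $\mathcal F$. Let

$$\mathcal C=\{\theta+f:\ \theta\in[-1,1],\ \|f\|_{\mathcal F}\le1\}.$$

Fix a compact action set $\mathcal A\subseteq[0,1]$ and continuous base losses $\lambda_1,\dots,\lambda_r:\mathcal A\times\{0,1\}\to[-1,1]$. The associated *rank-$r$ class* consists of all losses

$$\ell(x,a,y)=\sum_{i=1}^r c_i(x)\lambda_i(a,y),\qquad c_1,\dots,c_r\in\mathcal C.$$

A *price* is a function $c\in\mathcal C$ with values in $(0,1)$. The *price losses* are the losses (1), with $\mathcal A=[0,1]$. They belong to the rank-2 class with base losses $a$ and $-ay$.

**Notation.** Put $\partial\ell(x,a)=\ell(x,a,1)-\ell(x,a,0)$, and extend losses affinely to $y\in[0,1]$. As in [DHIPT24], predictions are post-processed by a best response

$$\pi_\ell(x,p)\in\arg\min_{a\in\mathcal A}\ell(x,a,p).$$

Ties are broken by any fixed rule that looks only at $p$ and $\ell(x,\cdot,\cdot)$. Implicit constants depend only on $r$, unless stated otherwise.

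### 2.1 Formal desiderata.

For a loss class $\mathcal L$ and comparators $\mathcal H\subseteq\{\mathcal X\to\mathcal A\}$, define

$$\mathrm{Reg}^{\rm mean}=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\sum_{t=1}^T\Big[\mathbb E_t\,\ell(x_t,\pi_\ell(x_t,p_t),y_t)-\ell(x_t,h(x_t),y_t)\Big].$$

Define $\mathrm{Reg}^{\rm real}$ by deleting $\mathbb E_t$. Minimax rates refer to the expectations of these quantities.

Our upper bounds assume kernel hypothesis OI, in the following normalized form.

> **(H)** There is a kernel $k'$ with $k'(x,x)\le1$ whose RKHS contains every function $x\mapsto\partial\ell(x,h(x))$, with norm at most $B$.

For price losses $\partial\ell(x,a)=-a$, so (H) says that the comparators have norm at most $B$. For any rank-$r$ class, constant comparators satisfy (H) with $k'=(1+k)/2$ and $B=4r$.

## 3 Online Omniprediction for Non-Separable Losses

Our forecasters choose a center $q_t$ deterministically and draw $p_t$ near it. The following form of the loss OI argument [GHKRW23] shows which tests the centers must pass.

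**Lemma 3.1.** *Suppose $|\partial\ell|\le M$. For all $p,q\in[0,1]$, every action $a'$, and $a=\pi_\ell(x,p)$,*

$$\ell(x,a,y)-\ell(x,a',y)\le 2M|p-q|+(y-q)\big(\partial\ell(x,a)-\partial\ell(x,a')\big).$$

*Proof.* The left side equals

$$\ell(x,a,p)-\ell(x,a',p)+(y-p)\big(\partial\ell(x,a)-\partial\ell(x,a')\big).$$

The first difference is nonpositive. Replacing $y-p$ by $y-q$ costs at most $2M|p-q|$. ∎

### 3.1 The algorithm.

**Coordinates.** Apply Gram–Schmidt to $k(x_1,\cdot),k(x_2,\cdot),\dots$ as they arrive. Let $\varphi_t\in\mathbb R^T$ hold the coordinates of $k(x_t,\cdot)$, and put

$$z_t=2^{-1/2}\Big(1,\ \varphi_t,\ \sqrt{1-\|\varphi_t\|^2}\Big).$$

This unit vector is known in round $t$. For each $c\in\mathcal C$, there is a vector $w$ with $\|w\|\le2$ and $c(x_t)=\langle w,z_t\rangle$ for all $t$. Similarly, the coefficient vector of a rank-$r$ loss at $x_t$ is $Wz_t$, for a matrix $W$ of Frobenius norm at most $2\sqrt r$. Define $z'_t$ from $k'$ in the same way.

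**Change of measure.** Write $N_{w,\sigma}$ for the Gaussian distribution with mean $w$ and covariance $\sigma^2I$. For every $F$ that is integrable under $N_{w,\sigma}$, the Donsker–Varadhan inequality gives

$$\mathbb E_{N_{w,\sigma}}F\le\frac{\|w\|^2}{2\sigma^2}+\ln\mathbb E_{N_{0,\sigma}}e^F.\tag{2}$$

**Description of algorithm.** The input is a list of $m$ families of tests. Family $j$ has a width $\sigma_j>0$, an amplitude $\alpha_j>0$, and tests $g_{j,t}(w,q)$. These are measurable in a Euclidean parameter $w$, continuous in $q$, and known once $x_t$ is revealed.

> **The Gaussian Prior algorithm**
>
> Set $\eta_j=1/(\sigma_j\alpha_j\sqrt T)$ and
> $$M_t=\frac1m\sum_j\mathbb E_{w\sim N_{0,\sigma_j}}\exp\sum_{s\le t}\Big[\eta_j(y_s-q_s)g_{j,s}(w,q_s)-\tfrac18\eta_j^2g_{j,s}(w,q_s)^2\Big].$$
> In round $t$, let $M^y(q)$ be the value that $M_t$ would take if $q_t=q$ and $y_t=y$.
>
> 1. If $M^1(0)\le M^0(0)$, choose $q_t=0$.
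> 2. Otherwise, if $M^1(1)\ge M^0(1)$, choose $q_t=1$.
> 3. Otherwise, choose $q_t$ with $M^1(q_t)=M^0(q_t)$.

**Proposition 3.2.** *Let $R\ge1$. Suppose $\mathbb E_{w'\sim N_{w,\sigma_j}}g_{j,t}(w',q)^2\le\alpha_j^2$ for all $j,t,q$ and all $\|w\|\le R$. Then on every transcript, for all $j$ and all $\|w\|\le R$,*

$$\sum_t(y_t-q_t)\,\mathbb E_{w'\sim N_{w,\sigma_j}}g_{j,t}(w',q_t)\le\alpha_j\sqrt T\Big(\frac{R^2}{\sigma_j}+\sigma_j\ln m\Big).$$

*Proof.* Each round multiplies each integrand by at most $e^2$. By dominated convergence, $M^0$ and $M^1$ are continuous, so the root in step 3 exists.

Hoeffding's lemma gives $qM^1(q)+(1-q)M^0(q)\le M_{t-1}$. In all three cases it follows that $\max_yM^y(q_t)\le M_{t-1}$. Hence $M_T\le1$, and each of the $m$ expectations in $M_T$ is at most $m$.

By (2), the sum in the statement is at most

$$\frac1{\eta_j}\Big(\frac{R^2}{2\sigma_j^2}+\ln m\Big)+\frac{\eta_j\alpha_j^2T}8.$$

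Substituting $\eta_j$ proves the claim. ∎

We always take $R=2\sqrt r$ and include the *comparator family* $g_t(w,q)=\langle w,z'_t\rangle$, with width $1$ and amplitude $\sqrt{R^2+1}$. Under (H), it ensures that for all $\ell$ and $h$,

$$-\sum_t(y_t-q_t)\,\partial\ell(x_t,h(x_t))\le O\big(B\sqrt T(1+\ln m)\big).\tag{3}$$

**Two further tools.** To control realized regret, we need a stochastic counterpart of Proposition 3.2.

**Lemma 3.3.** *Let $Z_t(w)$ be jointly measurable. Suppose that for each $w$, these are martingale differences with $|Z_t(w)|\le b$ and conditional variance at most $\alpha^2$. Then for $R\ge1$,*

$$\mathbb E\sup_{\|w\|\le R}\sum_t\mathbb E_{w'\sim N_{w,\sigma}}Z_t(w')\le2R^2\Big(\frac{\alpha\sqrt T}\sigma+\frac b{\sigma^2}\Big).$$

*Proof.* Let $1/\eta=b+\sigma\alpha\sqrt T$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have

$$\mathbb E\exp\Big(\eta\sum_tZ_t(w)-\eta^2\alpha^2T\Big)\le1$$

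for each $w$. Apply (2) to the exponent. The logarithmic term in (2) does not depend on the mean $w$, and it has nonpositive expectation by Jensen's inequality. This gives the bound $R^2/(2\sigma^2\eta)+\eta\alpha^2T$, which implies the claim. ∎

We also decompose functions by scale. For bounded measurable $\psi:\mathbb R^r\to\mathbb R$, let $P_\sigma\psi(v)=\mathbb E\,\psi(v+\sigma G)$, where $G$ is standard Gaussian. Since $z_t$ is a unit vector,

$$P_\sigma\psi(Wz_t)=\mathbb E_{W'\sim N_{W,\sigma}}\psi(W'z_t).\tag{4}$$

Put $\tau_j=2^{-j}$. Let $D_0\psi=\psi$, and let $D_j\psi=\psi-P_{\sqrt3\tau_j}\psi$ for $j\ge1$. Because $P_{\tau_j}P_{\sqrt3\tau_j}=P_{\tau_{j-1}}$, the following sum telescopes:

$$P_{\tau_J}\psi=\sum_{j=0}^JP_{\tau_j}D_j\psi.\tag{5}$$

If $\psi$ is $\Lambda$-Lipschitz, then

$$|D_j\psi|=O(\Lambda\tau_j)\ \text{ for }j\ge1,\qquad|\psi-P_{\tau_J}\psi|=O(\Lambda\tau_J).\tag{6}$$

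### 3.2 Specializing the algorithm to price losses.

Gaussian noise in the prediction has the same effect on a decision as Gaussian noise in the price. This gives sharp rates, with no logarithmic factors.

**Theorem 3.4.** *Consider price losses, and assume (H).*

1. *There is a forecaster with $\mathrm{Reg}^{\rm mean}\le O(T^{3/4}+B\sqrt T)$ on every transcript.*
2. *There is a forecaster with $\mathbb E\,\mathrm{Reg}^{\rm real}\le O(T^{4/5}+B\sqrt T)$ against every strategy of Nature.*

*Proof.* Fix $\delta\in(0,1]$, and let $\Phi$ be the standard normal distribution function. Run the Gaussian Prior algorithm with the comparator family and the family

$$g_t(w,q)=-\Phi\big((q-\langle w,z_t\rangle)/\delta\big),$$

which has width $\delta$ and amplitude $1$. Draw $s_t$ from the normal distribution with mean $q_t$ and variance $2\delta^2$. Let $p_t$ be $s_t$ clipped to $[0,1]$. Prices lie in $(0,1)$, so clipping changes no decision.

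*Mean regret.* Let $w$ represent the price $c$, and write $a_t=\pi_{\ell_c}(x_t,p_t)$. Splitting the noise into two independent halves of variance $\delta^2$ gives

$$-\mathbb E_ta_t=\mathbb E_{w'\sim N_{w,\delta}}g_t(w',q_t).$$

Proposition 3.2 therefore implies, simultaneously for all prices,

$$\sum_t(q_t-y_t)\,\mathbb E_ta_t\le O(\sqrt T/\delta).\tag{7}$$

By Lemma 3.1 and (3), the mean regret is at most $O(\delta T+\sqrt T/\delta+B\sqrt T)$. Take $\delta=T^{-1/4}$.

*Realized regret.* We need a version of (7) without $\mathbb E_t$. Let $\gamma=\tau_J$, with $J$ to be chosen, and define

$$\iota_t(u)=(q_t-y_t)\mathbf 1\{u<s_t\},\qquad\psi_t(u)=\iota_t(u)+3\cdot\mathbf 1\{|u-s_t|\le\gamma\}.$$

We claim that

$$(q_t-y_t)a_t\le P_\gamma\psi_t(c(x_t)).\tag{8}$$

Put $d=|c(x_t)-s_t|/\gamma$. The left side differs from $P_\gamma\iota_t(c(x_t))$ by at most $\Pr[G>d]$, even at a tie. Shifting the Gaussian density shows that $\Pr[G>d+1]\le e^{-1/2}\Pr[G>d]$. Hence $3\Pr[|G-d|\le1]\ge\Pr[G>d]$, which proves (8).

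The density of $s_t$ is at most $1/\delta$. Thus $\mathbb E_t\iota_t$ is $(1/\delta)$-Lipschitz, and

$$\mathbb E_tP_\gamma\psi_t(u)\le\mathbb E_t\iota_t(u)+7\gamma/\delta.$$

By (7), the conditional means of the right side of (8) sum to at most $O(\sqrt T/\delta+T\gamma/\delta)$.

To bound the fluctuation around these means, use (4) and (5) in dimension one, with

$$Z_{j,t}(w)=(D_j\psi_t-\mathbb E_tD_j\psi_t)(\langle w,z_t\rangle).$$

These are bounded martingale differences. We have $\psi_t(u)=\psi_t(u')$ unless $|s_t-u|\le\gamma+|u-u'|$. For $1\le j\le J$, Jensen's inequality therefore gives

$$\mathbb E_t(D_j\psi_t(u))^2\le64\Pr\big[|s_t-u|\le\gamma+\sqrt3\tau_j|G|\big]=O(\tau_j/\delta).$$

The bound $O(\tau_j/\delta)$ is trivial for $j=0$. By Lemma 3.3, the expected supremum at scale $j$ is $O\big(\sqrt{T/(\delta\tau_j)}+\tau_j^{-2}\big)$. These terms grow geometrically in $j$. Together with Lemma 3.1 and (3), this yields

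$$\mathbb E\,\mathrm{Reg}^{\rm real}\le O\Big(\delta T+\frac{\sqrt T}\delta+\frac{T\gamma}\delta+\sqrt{\frac T{\delta\gamma}}+\frac1{\gamma^2}+B\sqrt T\Big).$$

Take $\delta=T^{-1/5}$, and take $\gamma$ within a factor of two of $T^{-2/5}$. ∎

### 3.3 Generalizing to sums of separable losses.

**Theorem 3.5.** *For every rank-$r$ class satisfying (H), there are forecasters achieving, respectively,*

$$\mathrm{Reg}^{\rm mean}\le O\big((T^{3/4}+B\sqrt T)\log T\big),\qquad\mathbb E\,\mathrm{Reg}^{\rm real}\le O\big((T^{5/6}+B\sqrt T)\log T\big).$$

*Proof.* For $v\in[-2,2]^r$, let $V_v(p)=\min_a\sum_iv_i\lambda_i(a,p)$. This function is concave and Lipschitz in $p$, and $\sqrt r$-Lipschitz in $v$. If $v$ is the coefficient vector of $\ell$ at $x$, then $\partial\ell(x,\pi_\ell(x,p))$ is a supergradient of $V_v$ at $p$. It therefore equals $V'_v(p)$ for almost every $p$. We extend all functions of $v$ to $\mathbb R^r$ by clipping coordinates.

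*Mean regret.* Draw $p_t$ uniformly from $[(1-\delta)q_t,\ (1-\delta)q_t+\delta]$. Then $|p_t-q_t|\le\delta$, and

$$\mathbb E_t\,\partial\ell(x_t,\pi_\ell(x_t,p_t))=\psi_{q_t}(Wz_t),\qquad\psi_q(v)=\frac{V_v((1-\delta)q+\delta)-V_v((1-\delta)q)}\delta.$$

The function $\psi_q$ is bounded by $4r$, is $O(1/\delta)$-Lipschitz in $v$, and is continuous in $q$.

Let $J=\lceil\log_2\sqrt T\rceil$. Run the algorithm with the comparator family and the families $g_{j,t}(W,q)=(D_j\psi_q)(Wz_t)$ for $0\le j\le J$. Family $j$ has width $\tau_j$, and by (6) its amplitude can be taken to be $O(\tau_j/\delta)$. Equations (4)–(6) and Proposition 3.2 give

$$\sum_t(y_t-q_t)\psi_{q_t}(Wz_t)\le O\Big(\frac{T\tau_J}\delta+\sum_{j=0}^J\frac{\sqrt T}\delta\big(1+\tau_j^2\ln(J+2)\big)\Big)=O\Big(\frac{\sqrt T\log T}\delta\Big).$$

By Lemma 3.1 and (3),

$$\mathrm{Reg}^{\rm mean}\le O\big(\delta T+(\sqrt T/\delta+B\sqrt T)\log T\big).\tag{9}$$

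Take $\delta=T^{-1/4}$.

*Realized regret.* Let $L_v(p,y)\in[-2r,2r]$ be the loss at outcome $y$ of the best response to $p$.

The function $L_v(\cdot,0)$ is nondecreasing, and $L_v(\cdot,1)$ is nonincreasing. Indeed, for $p<p'$, the affine function $y\mapsto L_v(p,y)-L_v(p',y)$ is nonpositive at $p$ and nonnegative at $p'$. It is therefore nonpositive at $0$ and nonnegative at $1$.

Preserve this monotonicity by setting $L_v(p,0)=2r$ for $p>1$ and $L_v(p,1)=2r$ for $p<0$. Fix $\omega\in(0,1]$. Let $U_v(p,y)$ be the average of $L_v(\cdot,y)$ over $[p,p+\omega]$ if $y=0$, and over $[p-\omega,p]$ if $y=1$. By monotonicity,

$$L_v\le U_v,\qquad\mathbb E_t\big[U_v(p_t,y_t)-L_v(p_t,y_t)\big]\le4r\omega/\delta.$$

For almost every $p\in[0,1]$, we have $L_v(p,y)=V_v(p)+(y-p)V'_v(p)$. For $0\le s\le s'\le1$, integration by parts gives

$$\int_s^{s'}L_v(p,y)\,dp=2\int_s^{s'}V_v(p)\,dp+\Big[(y-p)V_v(p)\Big]_s^{s'}.$$

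Hence $U_v$ is $O(1/\omega)$-Lipschitz in $v$.

Apply (4)–(6) to $v\mapsto U_v(p_t,y_t)-\mathbb E_tU_v(p_t,y_t)$. Lemma 3.3, with $\alpha=b=O(\tau_j/\omega)$, bounds the expected supremum at each of the $J+1$ scales by $O(\sqrt T/\omega)$. The remainder in (6) contributes the same order. Therefore

$$\mathbb E\,\mathrm{Reg}^{\rm real}\le\mathbb E\,\mathrm{Reg}^{\rm mean}+O\Big(\frac{T\omega}\delta+\frac{\sqrt T\log T}\omega\Big).$$

Use (9) with $\delta=T^{-1/6}$ and $\omega=T^{-1/3}$. ∎

**Discussion.** The omniprediction theorem of [DHIPT24] needs two conditions, kernel hypothesis OI and kernel decision OI. For losses of bounded rank, Theorem 3.5 drops the second condition at the cost of a larger exponent. The Gaussian integrals in our algorithm are high-dimensional, and Section 5 gives evidence that this computational difficulty is unavoidable.

## 4 Matching Lower Bounds

In this section $T$ is sufficiently large and the comparators are constants. We assume that $\mathcal X$ contains points $x^{(1)},\dots,x^{(T)}$ with

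$$k(x^{(i)},x^{(j)})=\mathbf 1\{i=j\}.$$

The embeddedness kernel of [DHIPT24], which tests whether two pairs have the same number of mutual contacts, has infinitely many such points.

The function $f=\sum_iu_ik(x^{(i)},\cdot)$ takes the value $u_i$ at $x^{(i)}$. It satisfies $\sup_x|f(x)|\le\|f\|_{\mathcal F}=\|u\|_2$.

Write $Y_t=2y_t-1$. At price $1/2+u$, action $a$ has loss $a(u-Y_t/2)$. Since this is linear in $a$, regret to the constant $1/2$ is the average of the regrets to $0$ and $1$.

### 4.1 Mean regret.

The proof plays regret to the two constants against regret to their average. A related tension for expert advice is studied in [EKMW08].

**Theorem 4.1.** *For every forecaster, there are a fixed sequence $(x_t,y_t)_{t\le T}$, a fixed price, and a comparator $h\in\{0,1\}$ for which the expected regret is $\Omega(T^{3/4})$. This remains true if the best response is replaced by any rule that computes an action from $p_t$ and $c(x_t)$.*

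*Proof.* Let $N=\lfloor\sqrt T\rfloor$ and $\gamma=1/(56\sqrt N)$. For $i\le N$, block $i$ consists of $N$ rounds at $x^{(i)}$. Outcomes are independent fair coins. The remaining rounds change any regret by at most $2\sqrt T$, so we ignore them.

Let $a_t^\pm$ be the action in round $t$ when the current price is $1/2\pm\gamma$, averaged over all of the forecaster's coins. It is a function of $y_1,\dots,y_{t-1}$. The difference $\rho_t=a_t^--a_t^+\in[-1,1]$ measures how strongly the decision responds to the price. Let $\bar\rho_i$ be the average of $\mathbb E\rho_t$ over block $i$, and let $\bar\rho$ be the average of the $\bar\rho_i$.

*Case 1: $\bar\rho\le1/2$.* Compare the constant price $1/2+\gamma$ with $h=0$, and the constant price $1/2-\gamma$ with $h=1$. The two expected regrets sum to

$$\gamma\sum_t\mathbb E\,[a_t^++1-a_t^-]=\gamma N^2(1-\bar\rho)\ge N^{3/2}/112.$$

*Case 2: $\bar\rho>1/2$.* At price $1/2\pm\gamma$, the regret to $1/2$ in block $i$ is at least $X_i^\pm-\gamma N/2$, where

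$$X_i^\pm=-\frac12\sum_{t\in\text{block }i}\Big(a_t^\pm-\frac12\Big)Y_t.$$

Both variables have mean zero. Their difference is $Q_i/2$, where $Q_i=\sum_{t\in\text{block }i}\rho_tY_t$. Hence

$$\mathbb E\max(X_i^+,X_i^-)=\mathbb E|Q_i|/4.$$

We have $\mathbb EQ_i^2=\sum_t\mathbb E\rho_t^2\ge N\bar\rho_i^2$. For $|\rho|\le1$ and a fair sign $Y$, we also have $\mathbb E_Y(Q+\rho Y)^4\le Q^4+6Q^2+1$. Induction gives $\mathbb EQ_i^4\le3N^2$. By Hölder's inequality,

$$\mathbb E|Q_i|\ge\frac{(\mathbb EQ_i^2)^{3/2}}{(\mathbb EQ_i^4)^{1/2}}\ge|\bar\rho_i|^3\sqrt{N/3}.$$

Set $c(x^{(i)})=1/2\pm\gamma$, choosing the sign with the larger $X_i^\pm$. This defines a price, since its nonconstant part has norm $\gamma\sqrt N=1/56$. By convexity of $|\cdot|^3$, its expected regret to $1/2$ is at least

$$\frac{N^{3/2}}{32\sqrt3}-\frac{\gamma N^2}2\ge\frac{N^{3/2}}{112}.$$

In both cases the price depends on the outcomes at most, and never on the forecaster's coins. Fixing an outcome sequence that attains at least the average proves the theorem. ∎

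### 4.2 Realized regret.

In this subsection $x_t=x^{(t)}$, and the outcomes are independent fair coins. Given $\delta<1/2$, call round $t$ *central* if $|p_t-1/2|\le\delta$.

**Lemma 4.2.** *Suppose $0,1\in\mathcal A$ and $\mathcal L$ contains the losses (1) with constant prices $1/2\pm\delta$. Then either $\mathbb E\,\mathrm{Reg}^{\rm real}\ge\delta T/4$, or the expected number of central rounds is at least $T/2$.*

*Proof.* The expected regret to $0$ at price $1/2+\delta$ is at least $\delta\sum_t\Pr[p_t>1/2+\delta]$. The expected regret to $1$ at price $1/2-\delta$ is at least $\delta\sum_t\Pr[p_t<1/2-\delta]$. Average the two bounds. ∎

**Theorem 4.3.** *For price losses, every forecaster has $\mathbb E\,\mathrm{Reg}^{\rm real}=\Omega(T^{4/5})$.*

*Proof.* Let $\delta=T^{-1/5}$. By Lemma 4.2, we may assume that the expected number of central rounds is at least $T/2$. Let $C$ count the central rounds with $y_t=0$. Since $y_t$ is independent of $p_t$, we have $\mathbb EC\ge T/4$.

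Put $n=\lceil16T^{1/5}\rceil$, $\omega=3\delta/n$, and $\theta_j=1/2-\delta+j\omega$. For $1\le j\le n$, let $a_{j,t}$ be the action at the constant price $\theta_j$, and let $h_j=\mathbf 1\{\theta_j<1/2\}$. The regret to $h_j$ at this price is

$$\sum_t(a_{j,t}-h_j)\Big(\theta_j-\frac12\Big)-X_j,\qquad X_j=\frac12\sum_t(a_{j,t}-h_j)Y_t.$$

The first sum is nonnegative. Also $\mathbb EX_j^2\le T$, so $\mathbb E\max_j|X_j|\le\sqrt{nT}$.

Some cell $[\theta_{j-1},\theta_j)$ contains the predictions of at least $\lceil C/n\rceil$ central rounds with $y_t=0$. Choose a set $I$ of exactly that many, and define

$$c=\theta_j-2\omega\sum_{t\in I}k(x_t,\cdot).$$

The nonconstant part has norm at most $2\omega\sqrt{2T/n}<1/7$. Thus $c$ is a price with values in $[1/4,3/4]$.

Compare $c$ with the constant price $\theta_j$. Nothing changes outside $I$. In each round of $I$, the action changes from $0$ to $1$ and its loss rises by at least $1/4$. The comparator's loss does not rise. Therefore

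$$\mathbb E\,\mathrm{Reg}^{\rm real}\ge\frac T{16n}-\sqrt{nT}=\Omega(T^{4/5}).\qquad∎$$

With many actions, a small change in the loss can move a constant fraction of the decisions by a small amount each. This costs more still. The base losses in the next theorem depend on $T$, which suffices for tightness because the constants in Theorem 3.5 depend only on $r$.

**Theorem 4.4.** *For each sufficiently large $T$, there is a rank-4 class for which every forecaster has $\mathbb E\,\mathrm{Reg}^{\rm real}=\Omega(T^{5/6})$.*

*Proof.* Let $\delta=T^{-1/6}$ and $\gamma=T^{-1/2}$. Let $K$ be an even integer in $[T^{1/6},T^{1/6}+2]$. Take $\mathcal A=\{0,1/K,\dots,1\}$ and the base losses

$$a,\qquad-ay,\qquad(a-1/2)^2,\qquad(-1)^{Ka}.$$

By Lemma 4.2, we may again assume that the expected number of central rounds is at least $T/2$. Consider the losses

$$a(1/2-y)+\delta(a-1/2)^2+f(x)(-1)^{Ka},\qquad f(x_t)=\pm\gamma.$$

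Every sign pattern is realized by some $f$ of norm $1$. Let $a_t^\pm$ be the best response to $p_t$ when $f(x_t)=\pm\gamma$.

In a central round, the first two terms, evaluated at $y=p_t$, equal $\delta(a-a^*)^2$ plus a constant, where

$$a^*=\frac12+\frac{p_t-1/2}{2\delta}\in[0,1].$$

Both parities of $Ka$ occur within distance $1/K$ of $a^*$, and $\delta/K^2<2\gamma$. The sign of $f(x_t)$ therefore determines the parity of the best response. It follows that $|a_t^+-a_t^-|\ge1/K$.

In every round, choose the sign that maximizes $(a_t^\pm-1/2)(1/2-y_t)$. Given $p_t$, this maximum has expectation $|a_t^+-a_t^-|/4$. The round's regret to $1/2$ is at least this maximum minus $2\gamma$. The total expected regret is thus at least $T/(8K)-2\sqrt T$. ∎

### 4.3 Near-deterministic forecasters.

The Any Kernel algorithm announces distributions whose supports have diameter $O(t^{-3})$ [DHIPT24, §3.1]. Price losses require far more randomness.

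**Proposition 4.5.** *For price losses, Nature can force $\mathrm{Reg}^{\rm mean}\ge T/8-T_{\rm wide}$, where $T_{\rm wide}$ counts the rounds in which the support of $\Delta_t$ has diameter at least $1/(2\sqrt T)$.*

*Proof.* Take $x_t=x^{(t)}$ and $\gamma=1/(4\sqrt T)$. In a round that is not wide, one of $1/2\pm\gamma$ lies outside the convex hull of the support. Let $c(x_t)$ be that value. The action $a_t\in\{0,1\}$ is then determined by $\Delta_t$, and Nature sets $y_t=1-a_t$. The round's regret to $1/2$ is at least $1/8$.

In wide rounds, set $c(x_t)=1/2$ and $y_t=0$. Each contributes at least $-1/4$. The resulting $c$ is a price, since $\|c-1/2\|_{\mathcal F}\le1/4$. ∎

For the Any Kernel algorithm with any fixed kernel, $T_{\rm wide}=O(T^{1/6})$, so its regret is linear.

## 5 Polynomial-Time Forecasters

### 5.1 The Any Kernel algorithm with band-limited noise.

We use the following guarantee [Vov07; DHIPT24, §3.1]. Let $k_*$ be a kernel on $\mathcal X\times[0,1]$ that is continuous in the prediction and at most $2$ on the diagonal. The Any Kernel algorithm produces deterministic $q_t$, using polynomially many kernel evaluations, such that every $g$ in the RKHS of $k_*$ satisfies

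$$\Big|\sum_t(y_t-q_t)g(x_t,q_t)\Big|\le\|g\|\sqrt{1+T/2}.\tag{10}$$

**Theorem 5.1.** *Consider price losses. Assume (H), and that $k$ and $k'$ are efficiently computable. There is a polynomial-time forecaster with $\mathrm{Reg}^{\rm mean}\le O(T/\log T+B\sqrt T)$.*

*Proof.* Define

$$\kappa((x,q),(x',q'))=\frac{1+qq'+k(x,x')}3,\qquad k_*=k'+\frac1{2-\kappa}=k'+\sum_{j\ge0}2^{-j-1}\kappa^j.$$

Obtain $q_t$ from the Any Kernel algorithm with kernel $k_*$. Let $p_t$ be $q_t+\delta\xi_t$ clipped to $[0,1]$, where $\xi_t$ has the symmetric density $\frac3{2\pi}(\sin u/u)^4$. This density has a finite first absolute moment. If $F$ is its distribution function, the mean action at price $c$ is

$$g_c(x,q)=F\big((q-c(x))/\delta\big).$$

The function $(\sin u/u)^4$ is the characteristic function of a random variable supported on $[-4,4]$. Hence $F$ is entire, and $|F^{(j)}(0)|\le4^j$.

The function $q-c(x)$ has norm at most $3$ in the RKHS of $\kappa$. Its $j$th power therefore has norm at most $2^{(j+1)/2}3^j$ in the RKHS of $k_*$. Summing the Taylor series gives

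$$\|g_c\|\le\sum_{j\ge0}\frac{4^j}{j!\,\delta^j}\,2^{(j+1)/2}3^j\le2e^{17/\delta}.$$

Take $\delta=68/\ln T$, so that $\|g_c\|\le2T^{1/4}$. Lemma 3.1 and (10) bound the regret by $O(\delta T+T^{3/4}+B\sqrt T)$.

Rounding $p_t$ to a multiple of $1/T$ changes each mean action by $O(1/(\delta T))$, so finite precision suffices. ∎

### 5.2 Hardness from learning parity with noise.

In *learning parity with noise* (LPN), an algorithm receives samples $(x,Y)$ and must recover a hidden set $S\subseteq[n]$. Here $x$ is uniform on $\{\pm1\}^n$ and $Y=e\,\chi_S(x)$, where $\chi_S(x)=\prod_{i\in S}x_i$ and $e$ is an independent sign with mean $1/2$. The best known algorithms take time $2^{O(n/\log n)}$ [BKW03].

Take $\mathcal X=\{\pm1\}^n$ and $k(x,x')=\langle x,x'\rangle/n$. The coordinates might record a pair's membership in $n$ overlapping groups.

We use the Goldreich–Levin algorithm [GL89, KM93]. Given $\varepsilon>0$ and query access to $G:\{\pm1\}^n\to[-1,1]$, it runs in time $\mathrm{poly}(n,1/\varepsilon)$. With high probability, its output list contains every $S$ with $|\mathbb E_xG(x)\chi_S(x)|\ge\varepsilon$.

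**Theorem 5.2.** *Suppose an algorithm outputs rational predictions and has $\mathbb E\,\mathrm{Reg}^{\rm mean}\le T/(800n)$ on every fixed sequence, for price losses and comparators $\{0,1\}$. Then LPN in dimension $n$ can be solved in $\mathrm{poly}(n)$ times the algorithm's total running time.*

*Proof.* We may assume that $s=|S|$ is odd. Multiplying the labels by $x_1$ changes the parity of $|S|$, so we can try both possibilities.

Feed the forecaster $T$ samples, with $y_t=(1+Y_t)/2$. Let $(x,p,Y)$ be the data of a uniformly random round, and write $\chi=\chi_S(x)$. The noise in this round is independent of $(x,p)$. For every bounded function $G$, it follows that

$$\mathbb E[G(p)Y]=\tfrac12\mathbb E[G(p)\chi],\qquad\mathbb E[G(p)\chi Y]=\tfrac12\mathbb E[G(p)].\tag{11}$$

Set $\gamma=1/(32\sqrt2\,n)$. The assumed regret per round is at most $\gamma/16$. Since $\gamma$ is irrational, no ties occur below.

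For $u\in\{\pm1\}^s$, write $Z(u)=\sum_iu_i$. Let $\mathbb E_u$ denote the uniform average over $u$. Define

$$g(p)=\mathbf 1\{p>\tfrac12+\gamma\}-\mathbf 1\{p<\tfrac12-\gamma\},\qquad\mu(p)=\mathbb E_u\operatorname{sgn}\big(\tfrac12+\gamma Z(u)-p\big).$$

Both functions are efficiently computable given $s$. We claim that

$$\max\big\{|\mathbb E[g(p)\chi]|,\ |\mathbb E[\mu(p)\chi]|\big\}>\gamma/2.\tag{12}$$

Suppose that (12) fails.

*Most predictions are close to $1/2$.* Let $\nu=\Pr[|p-1/2|>\gamma]$. Add the per-round regret to $0$ at price $1/2+\gamma$ and the per-round regret to $1$ at price $1/2-\gamma$. By (11),

$$\gamma\nu-\tfrac14\mathbb E[g(p)\chi]\le\gamma/8.$$

Hence $\nu\le1/4$.

*A random price then has large regret.* Let $\epsilon_s=(-1)^{(s-1)/2}$. Independently of the transcript, choose signs $(\zeta_i)_{i\in S}$ uniformly subject to $\prod_i\zeta_i=\epsilon_s$. Put

$$c(x)=\frac12+\gamma\sum_{i\in S}\zeta_ix_i.$$

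The nonconstant part has norm $\gamma\sqrt{ns}\le1/32$, so $c$ is a price.

Conditioned on the transcript and the round, the vector $u=(\zeta_ix_i)_{i\in S}$ has density $1+\epsilon_s\chi\prod_iu_i$ relative to the uniform distribution. The conditional mean of $\operatorname{sgn}(c(x)-p)$ is therefore $\mu(p)+\chi\,b(p)$, where

$$b(p)=\epsilon_s\,\mathbb E_u\Big[\operatorname{sgn}\big(\tfrac12+\gamma Z(u)-p\big)\prod_iu_i\Big].$$

The sign in this formula is positive exactly when $u$ has at most $j$ negative entries, for some $j\in\{-1,\dots,s\}$ depending on $p$. The alternating binomial sum gives

$$b(p)=\epsilon_s(-1)^j\,2^{1-s}\binom{s-1}j.$$

Thus $|b(p)|\le\beta$, where

$$\beta=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1{2\sqrt s}.$$

Moreover, $b(p)=\beta$ whenever $|p-1/2|<\gamma$. It follows that $\mathbb E\,b(p)\ge(1-2\nu)\beta\ge\beta/2$.

The round's regret to $1/2$ is $\frac12\operatorname{sgn}(c(x)-p)\,(Y/2-\gamma Z(u))$. Unconditionally $u$ is uniform, so $\mathbb E|Z(u)|\le\sqrt s$. By (11), the expected regret per round is at least

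$$\frac18\mathbb E[\mu(p)\chi]+\frac18\mathbb E\,b(p)-\frac{\gamma\sqrt s}2\ \ge\ -\frac\gamma{16}+\frac1{32\sqrt s}-\frac1{64\sqrt s}\ \ge\ \frac{7\gamma}{16}.$$

This contradicts the assumed regret bound, and proves (12).

*Recovering $S$.* Choose a uniformly random round, generate the preceding history from LPN samples, and fix the forecaster's coins. Its next prediction is then a function $p(x)$, which we can evaluate at any $x$ by rewinding.

We have $\gamma/2>1/(100n)$. By (12), with probability at least $1/(200n)$, one of $g(p(x))$ and $\mu(p(x))$ has correlation at least $1/(200n)$ in absolute value with $\chi_S$.

Run Goldreich–Levin on both functions, for every odd $s\le n$, and repeat the procedure $O(n)$ times. With probability at least $0.9$, this gives a polynomial-size list containing $S$. Testing the candidates on fresh samples identifies $S$. ∎

**Corollary 5.3.** *Consider forecasters for price losses that run in time $\mathrm{poly}(n,T)$ and have a mean regret bound $R(T)$ independent of $n$.*

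1. *If LPN has no polynomial-time algorithm, then $R(T)$ is not $O(T^{1-\varepsilon})$ for any $\varepsilon>0$.*
2. *If, for some $\varepsilon_0>0$, LPN has no algorithm running in time $2^{\varepsilon_0n/\log n}$, then $R(T)$ is not $o\big(T/(\log T\log\log T)\big)$.*

*Proof.* For the first claim, suppose $R(T)=O(T^{1-\varepsilon})$ and take $T=\lceil n^{2/\varepsilon}\rceil$. For the second, suppose $R(T)=o(T/(\log T\log\log T))$ and take $T=\lceil2^{\varepsilon n/\log n}\rceil$, for a sufficiently small constant $\varepsilon>0$. In either case $R(T)\le T/(800n)$ for all large $n$, and Theorem 5.2 contradicts the assumption. ∎

**Discussion.** Any single price admits $O(\sqrt T)$ regret in polynomial time against these comparators. The cost of non-separability comes entirely from serving all prices with one prediction. We have not removed the logarithmic factors in Theorem 3.5 or the $\log\log T$ gap between Theorem 5.1 and Corollary 5.3. The optimal polynomial-time rate for general rank-$r$ classes also remains open.
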